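# Center-of-Gravity Projected Gradient Method for Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For conic optimization with a smooth, strongly convex objective, the proportional-integral projected gradient method has primal-dual gap $O(1/k^2)$ after $k$ iterations. The constant depends on the largest singular value of the constraint matrix. We give a method that uses the same gradients and Euclidean projections and whose cost splits into two additive parts. With condition number $\kappa$, it reaches accuracy $\epsilon$ with $O(\sqrt\kappa\ln(1/\epsilon))$ gradients and $O(\sqrt\kappa\ln(1/\epsilon)+M)$ projections. The term $M$ is at most a constant times the best previous dimension-free term, and each large singular value contributes only a logarithm to it. For a matrix of rank $r$, the method needs $O((\sqrt\kappa+r)\ln(1/\epsilon))$ projections, where earlier cutting-plane bounds multiply the two costs. For singular values $O(i^{-\gamma})$, the gap is $O(k^{-2-2\gamma})$ and the squared constraint violation is $O(k^{-4-4\gamma})$, uniformly in the dimension. We also treat merely convex objectives, and prove a lower bound that matches $M$ within one logarithmic factor for every matrix. All bounds count oracle calls, not arithmetic operations.

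## 1 Introduction

We study the conic optimization problem

$$
\underset{z}{\text{minimize}}\ f(z)\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is $\lambda$-smooth and $\mu$-strongly convex with $\mu\ge0$, $H\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, $\mathbb K$ is a closed convex cone, and $\mathbb D$ is a closed convex set. A first-order method accesses $f$ through gradients, and accesses $\mathbb D$ and the polar cone $\mathbb K^\circ$ through Euclidean projections. Its task is to make the primal-dual gap and the constraint violation small with few such calls.

Yu, Elango, Topcu and Açıkmeşe [1] introduced the proportional-integral projected gradient method (PIPG) for this task. They measure the violation by half the squared distance to $\mathbb K$. For $\mu=0$ they bound both the gap and the violation by $O(1/k)$. For $\mu>0$ their main theorem gives $O(1/k^2)$ and $O(1/k^3)$, respectively.

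The state of the art is stronger in two respects. A standard argument, recalled in Proposition 1, turns an $O(1/k^2)$ gap bound that holds for all multipliers into an $O(1/k^4)$ violation bound. Also, acceleration and sliding reduce the number of gradients to that of unconstrained minimization [2, 3]. The resulting rates are optimal for the worst matrix of a given norm [4].

For a given matrix, however, two unsatisfactory options remain. One can pay linearly for the largest singular value $\sigma_1$ of $H$. Or one can run a cutting-plane method on the multipliers and pay for a full accelerated solve at every cut [5, 6]. We ask whether the cost of the objective and a cutting-plane cost for the large singular values can be added instead of multiplied.

We show that they can. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, extended by zeros. For $a>0$ define

$$
r(a):=\#\{i\ge1: a\sigma_i\ge i\},\qquad M(a):=\sum_{i=1}^{r(a)}\Big(1+\ln\frac{a\sigma_i}{i}\Big). \tag{2}
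$$

Let $R_z$ and $R_w$ bound the initial primal and dual distances to a saddle point, and let $\kappa=\lambda/\mu$. Our *center-of-gravity projected gradient method* (COPG) has the following guarantees.

1. If $\mu=0$, it uses $O(1+\sqrt{\lambda R_z^2/\epsilon})$ gradients. Its projection count is this quantity plus $O(M(R_zR_w/\epsilon))$.
2. If $\mu>0$, it uses $O(\sqrt\kappa\ln(2+\mu R_z^2/\epsilon))$ gradients. Its projection count is this quantity plus $O(M(R_w/\sqrt{\mu\epsilon}))$.
3. For every $H$, any deterministic method needs a number of projections of order $r(a)$, where $a$ is the argument of $M$ above.

We always have $M(a)\le2a\sigma_1$, and $M(a)$ can be polynomially or exponentially smaller. Table 1 compares the bounds.

**Table 1.** Orders of the oracle counts for $\mu>0$, with $a=R_w/\sqrt{\mu\epsilon}$.

| Method | Gradients | Projections |
|---|---|---|
| PIPG [1] | $\sqrt\kappa\,(\sqrt{\lambda R_z^2/\epsilon}+a\sigma_1)$ | same as gradients |
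| Primal-dual sliding [3] | $\sqrt\kappa\ln(1/\epsilon)$ | $\sqrt\kappa\ln(1/\epsilon)+a\sigma_1$ |
| Cutting planes with inner solves [5, 6] | $m\sqrt\kappa$ times logarithms, at best | same as gradients |
| This work | $\sqrt\kappa\ln(1/\epsilon)$ | $\sqrt\kappa\ln(1/\epsilon)+M(a)$ |

The improvement has a price. COPG takes $\epsilon$, $R_z$, $R_w$ and the leading singular values and vectors of $H$ as input. Between oracle calls it computes approximate centers of log-concave measures, which is far more work than a PIPG update.

Section 2 fixes notation and discusses earlier methods. Section 3 states the method and its guarantees, Section 4 applies them to optimal control, and Section 5 lists open questions. The appendices contain the proofs.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\pi_{\mathbb D}$ for the projection onto $\mathbb D$, and $\ln_+x=\ln\max\{1,x\}$. The least element of $\{1,2,4,\dots\}$ that is at least $x$ is $\lceil x\rceil_2$. We read $1/\mu$ as $+\infty$ when $\mu=0$. The polar cone is $\mathbb K^\circ=\{w:\langle w,y\rangle\le0\ \forall y\in\mathbb K\}$. As in [1], let

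$$
\begin{aligned}
B_f(z,z')&=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle,\\
L(z,w)&=f(z)+\langle Hz-g,w\rangle,\\
d_{\mathbb K}(y)&=\tfrac12\|y-\pi_{\mathbb K}[y]\|^2.
\end{aligned}
$$

A convex $\lambda$-smooth function satisfies [7, Thm. 2.1.5]

$$
\|\nabla f(z)-\nabla f(z')\|^2\le2\lambda B_f(z,z'). \tag{3}
$$

The relative entropy of two probability measures is $\mathrm{KL}(P\|\nu)=\int\ln(dP/d\nu)\,dP$. It is nonnegative and does not increase when we pass to marginals.

A *center* of a probability measure is a point $c$ such that every closed half-space containing $c$ has mass at least $1/3$. For a log-concave density, the center of gravity has this property with $1/e$ in place of $1/3$. This is Grünbaum's inequality for log-concave measures [8].

### 2.2 Related work

#### 2.2.1 Primal-dual methods

PIPG, the primal-dual hybrid gradient method [9], and their accelerated relatives [2, 3, 10, 11] tie the product of the primal and dual step sizes to $1/\sigma_1^2$. Preconditioning can reduce $\sigma_1$, but in general it replaces the Euclidean projections by projections in another metric, which are a different oracle. Projective splitting [12, 13] allows arbitrary step sizes by building a separating half-space from resolvent evaluations. Our cuts are of that type.

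#### 2.2.2 Cutting-plane methods

The center-of-gravity method is due to Levin and Newman, and [14] implements it by sampling. For problems with few constraints, [5, 6] combine cutting planes on the multipliers with accelerated inner solves. They allow nonlinear constraints, and their bounds are products of the outer and inner costs. We recover the output by weighting the cuts after the run, which is the accuracy-certificate idea of [15]. See [16] for recent dimension-adaptive certificates.

#### 2.2.3 Bounds that depend on the spectrum

For linear systems, conjugate gradients pay additively for outlying eigenvalues [17]. The closest work on saddle-point problems is by Karmarkar, O'Carroll and Sidford [18, Thm. 1.5]. They solve Euclidean composite games with $O((\|H\|_{S_p}/\epsilon)^{p/(p+1)})$ matrix-vector products, where $\|H\|_{S_p}$ is the Schatten norm. They treat the sets and the composite term as explicitly known and solve coupled subproblems over them. Their theorem therefore does not bound the gradients and projections counted here.

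Our analysis also borrows Nesterov's acceleration [7], the reuse of one gradient over many steps [3], and the comparison of exponential weights with a Gaussian in relative entropy [19].

## 3 Center-of-gravity projected gradient method

We work under the assumptions of [1], together with bounds on the initial distances.

**Assumption 1.**

1. The function $f$ is continuously differentiable, and $\frac\mu2\|z-z'\|^2\le B_f(z,z')\le\frac\lambda2\|z-z'\|^2$ on $\mathbb R^n$, where $0\le\mu\le\lambda$ and $\lambda>0$.
2. The set $\mathbb D$ and the cone $\mathbb K$ are closed and convex.
3. The function $L$ has a saddle point $(z^\star,w^\star)$ on $\mathbb D\times\mathbb K^\circ$. We are given $z^0,w^0$ and $R_z,R_w>0$ with $\|z^0-z^\star\|\le R_z$ and $\|w^0-w^\star\|\le R_w$.

PIPG summarizes past residuals in one vector, its integral term. COPG summarizes them in a log-concave probability measure $\nu$ on triples $u=(z,p,w)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$, and projects from centers of this measure. The extra variable $p$ estimates $p^\star:=\nabla f(z^\star)$.

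The main obstacle is a conflict over weights. Acceleration needs the weight of each step before the next gradient is evaluated, while a cutting-plane method determines its weights only at the end. We resolve the conflict by grouping the cuts into *blocks*. The total weight of a block is prescribed, but its length and the weights inside it are not.

Algorithm 1 describes one block. Given $x,q$, a point $(z_j,p_j,w_j)$ and the projections $z_j^+,w_j^+$, it uses the affine function

$$
\begin{aligned}
\ell_j(z,p,w):={}&\langle q,x-z\rangle+\langle p,z_j^+-x\rangle+\langle Hz_j^+-g,w\rangle-\langle Hz-g,w_j^+\rangle\\
&+\big\langle \tfrac1\alpha(z_j-z_j^+)-p_j-H^\top w_j,\ z_j^+-z\big\rangle\\
&+\big\langle \tfrac1\beta(w_j-w_j^+)+Hz_j-g,\ w_j^+-w\big\rangle .
\end{aligned} \tag{4}
$$

By the variational characterization of projections, the last two terms are nonnegative for $z\in\mathbb D$ and $w\in\mathbb K^\circ$.

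> **Algorithm 1 (one block).**
> *Input:* a measure $\nu$, numbers $\alpha,\beta,\chi>0$, and an affine map $\Phi$.
>
> Set $h_0\equiv+\infty$. For $j=1,2,\dots$:
>
> 1. Let $c_j=(z_j,p_j,w_j)$ be a center of $\nu$ conditioned on $\{h_{j-1}>0\}$.
> 2. If $j=1$, solve $x+\alpha\Phi(x)=z_1+\alpha p_1$ for $x$, and set $q=\Phi(x)$.
> 3. Set $z_j^+=\pi_{\mathbb D}[z_j-\alpha(p_j+H^\top w_j)]$ and $w_j^+=\pi_{\mathbb K^\circ}[w_j+\beta(Hz_j-g)]$.
> 4. Set $\psi_j=\chi\ell_j$ and $h_j=\min\{h_{j-1},\ \psi_j-\psi_j(c_j)\}$.
> 5. If $\nu(h_j>1)\le\vartheta\,\nu(h_j>0)$, return $x$ and the probability measure $\nu^+\propto e^{h_j}\nu$.

The threshold $\vartheta$ may be any number in $[e^{-3},e^{-2}]$ and may change between tests. An *iteration* is one pass through this loop. As in PIPG, it makes one projection onto $\mathbb D$ and one onto $\mathbb K^\circ$.

The blocks are arranged in stages. Let $C=3072$, and let $S$ be the least positive integer with $2^{S-16}\epsilon\ge\lambda R_z^2$. For $s=1,\dots,S$ set

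$$
\begin{gathered}
\eta_s=2^{S-s-15}\epsilon,\qquad \rho_s=\min\{R_z,\sqrt{C\eta_s/\mu}\},\qquad a_s=\rho_sR_w/\eta_s,\\
N_s=\big\lceil\rho_s\sqrt{C\lambda/\eta_s}\big\rceil_2,\qquad \bar T=M(a_S)+\sum_{s=1}^S\big(r(a_s)+1+N_s\big),\\
T_s=\big\lceil\max\{r(a_s)+1,\ N_s,\ 2^{s-S}\bar T\}\big\rceil_2,\qquad \alpha_s=\frac{\rho_s^2}{T_s\eta_s},\qquad\beta_s=\frac{R_w^2}{T_s\eta_s}.
\end{gathered} \tag{5}
$$

We have not optimized the constants. Stage $s$ has $T_s$ blocks and uses the norm

$$
\|u\|_s^2=\frac1{\eta_s}\Big(\frac{\|z\|^2}{\alpha_s}+\alpha_s\|p\|^2+\frac{\|w\|^2}{\beta_s}\Big).
$$

Fix a singular value decomposition of $H$. Let $\Theta_s$ be the space of triples $(z,0,w)$ in which $z$ and $w$ lie in the spans of the first $r(a_s)$ right and left singular vectors, respectively.

> **Algorithm 2 (COPG).** Set $\tilde x_0=z^0$. For $s=1,\dots,S$:
>
> 1. Set $\hat z_s=z^0$ if $\rho_s=R_z$, and $\hat z_s=\tilde x_{s-1}$ otherwise. Set $\hat p_s=\nabla f(\tilde x_{s-1})$ and $\hat u_s=(\hat z_s,\hat p_s,w^0)$.
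> 2. Let $\varphi$ be the density of the marginal of $\nu$ on $\Theta_s$, with $\varphi\equiv1$ if $s=1$ or $\Theta_s=\{0\}$. Replace $\nu$ by the probability measure with density proportional to $\varphi(\pi_{\Theta_s}[u])\exp(-\frac12\|u-\hat u_s\|_s^2)$.
> 3. Set $x_0=\bar x_0=\hat z_s$. For $t=1,\dots,N_s$:
>    - Set $y_t=\frac{(t-1)\bar x_{t-1}+2x_{t-1}}{t+1}$ and $\Phi(x)=\nabla f(y_t)+\frac{2\lambda}t(x-x_{t-1})$.
>    - Run Algorithm 1 $T_s/N_s$ times with $\alpha_s$, $\beta_s$, $\Phi$ and $\chi=\frac{t}{48\eta_s(N_s+1)}$, replacing $\nu$ by $\nu^+$ each time.
>    - Let $x_t$ be the mean of the returned points, and set $\bar x_t=\frac{(t-1)\bar x_{t-1}+2x_t}{t+1}$.
> 4. Set $\tilde x_s=\bar x_{N_s}$.

To define the output, index all blocks of the run by $b$ and let $V(u)=\frac12\sum_s\|u-\hat u_s\|_s^2$. Choose weights $\omega_{b,j}\ge0$, with $\sum_j\omega_{b,j}=1$ for every $b$, that minimize

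$$
\max_u\Big\{\sum_{b,j}\omega_{b,j}\psi_{b,j}(u)-V(u)\Big\}. \tag{6}
$$

This is a convex quadratic program in $\omega$ and needs no oracle calls. The output is

$$
(\bar z,\bar w)=\frac{\sum_{b,j}\chi_b\,\omega_{b,j}\,(z_{b,j}^+,w_{b,j}^+)}{\sum_b\chi_b}\in\mathbb D\times\mathbb K^\circ .
$$

**Remark 1.** With exact centers of gravity and a fixed $\vartheta$, COPG is deterministic. The slack in the definition of a center and in $\vartheta$ leaves room for estimates obtained by log-concave sampling [8, 14]. Our theorems hold for every admissible choice. We do not analyze the cost of sampling.

We call $(\bar z,\bar w)\in\mathbb D\times\mathbb K^\circ$ an *$\epsilon$-solution* if $L(\bar z,w)-L(z^\star,\bar w)\le\epsilon$ for all $w\in\mathbb K^\circ$ with $\|w-w^\star\|\le R_w$. The following standard fact shows that this controls both criteria of [1].

**Proposition 1.** An $\epsilon$-solution satisfies

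$$
0\le L(\bar z,w^\star)-L(z^\star,\bar w)\le\epsilon,\qquad d_{\mathbb K}(H\bar z-g)\le\frac{\epsilon^2}{2R_w^2}.
$$

We also record the properties of (2) that we need.

**Lemma 1.** The functions $r$ and $M$ are nondecreasing, and:

1. $r(2a)+1\le2(r(a)+1)$ and $M(2a)+1\le4(M(a)+1)$.
2. If $\sigma_i\le\sigma i^{-\gamma}$ for all $i$, with $\gamma\ge0$, then $M(a)\le(2+\gamma)(a\sigma)^{1/(1+\gamma)}$.
3. $M(a)\le l\,(1+\ln_+(a\sigma_1))+2a\sigma_{l+1}$ for every integer $l\ge0$.
4. $r(a)\le M(a)\le r(a)(1+\ln_+(a\sigma_1))$.

Appendix A proves both statements.

The analysis replaces the squared distances used in [1] by relative entropies. Let $\phi(x)=1/\max\{1,x\}$, applied to symmetric matrices through their eigenvalues. Let $P_s^u$ be the Gaussian measure with mean $u$ and covariance

$$
\eta_s\operatorname{diag}\big(\alpha_s\phi(\alpha_s\beta_sH^\top H),\ \alpha_s^{-1}I,\ \beta_s\phi(\alpha_s\beta_sHH^\top)\big). \tag{7}
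$$

The next lemma is the key inequality. It says that a long block pays for itself by lowering the relative entropy. It imposes no condition on $\alpha_s\beta_s\sigma_1^2$.

**Lemma 2.** Let Assumption 1 hold and consider a block of stage $s$. Suppose that its input $\nu$ has density $\exp(-\frac12\|u\|_s^2-\Psi(u))$ with $\Psi$ finite and convex, and that $\mathrm{KL}(P_s^u\|\nu)<\infty$ for all $u$. Then the block stops after a finite number $J$ of iterations, and for all $u$,

$$
\mathrm{KL}(P_s^u\|\nu^+)+\min_{j\le J}\psi_j(u)+\frac J{20}\le\mathrm{KL}(P_s^u\|\nu)+4 .
$$

The proof is in Appendix B.

Step 2 of Algorithm 2 retains what has been learned about the leading singular directions. A change of stage then costs only $O(T_s)$, and Lemma 2 can be summed over the whole run.

**Lemma 3.** Under Assumption 1, COPG stops after a finite number $k$ of iterations. With $\mathcal T=\sum_sT_s$, every $u$ satisfies

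$$
\sum_b\min_j\psi_{b,j}(u)+\frac k{20}\le V(u)+10\,\mathcal T .
$$

The proof is in Appendix C.

We now state the counterparts of the two theorems of [1], beginning with the convex case. The constants hidden in both theorems are absolute.

**Theorem 1.** Let Assumption 1 hold with $\mu=0$, let $\epsilon>0$, and put $N=1+\sqrt{\lambda R_z^2/\epsilon}$. COPG evaluates $O(N)$ gradients and makes $O\big(N+M(R_zR_w/\epsilon)\big)$ iterations. For all $z\in\mathbb D$ and $w\in\mathbb K^\circ$,

$$
L(\bar z,w)-L(z,\bar w)\le\epsilon\max\Big\{1,\frac{\|z-z^\star\|^2}{R_z^2},\frac{\|w-w^\star\|^2}{R_w^2}\Big\}.
$$

Our main result concerns strongly convex objectives.

**Theorem 2.** Let Assumption 1 hold with $\mu>0$, let $0<\epsilon\le\mu R_z^2$, and put $N=\sqrt\kappa\ln(2+\mu R_z^2/\epsilon)$. COPG evaluates $O(N)$ gradients and makes

$$
O\Big(N+M\big(R_w/\sqrt{\mu\epsilon}\big)\Big)
$$

iterations. For all $z\in\mathbb D$ and $w\in\mathbb K^\circ$,

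$$
L(\bar z,w)-L(z,\bar w)\le\epsilon\max\Big\{1,\frac{\|w-w^\star\|^2}{R_w^2}\Big\}.
$$

Appendix D proves both theorems. In each case the output is an $\epsilon$-solution.

**Remark 2 (decaying singular values).** Suppose that $\sigma_i\le\sigma i^{-\gamma}$. By Theorem 2 and Lemma 1, a budget of $k$ iterations allows

$$
\epsilon=O\Big(\mu R_z^2e^{-ck/\sqrt\kappa}+\frac{\sigma^2R_w^2}{\mu\,k^{2+2\gamma}}\Big)
$$

once this bound is below $\mu R_z^2$. Here $c>0$ is absolute and the hidden constant depends only on $\gamma$. The gap is thus $O(k^{-2-2\gamma})$ and the violation is $O(k^{-4-4\gamma})$, with constants that do not involve $m$ or $n$. Every matrix satisfies the hypothesis with $\gamma=1/2$ and $\sigma$ equal to its Frobenius norm. In terms of that norm, the rates are $O(1/k^3)$ and $O(1/k^6)$.

**Remark 3 (outliers and low rank).** By item 3 of Lemma 1, one may replace $\sigma_1$ by $\sigma_{l+1}$ in the classical bound at an additive cost of $O(l(1+\ln_+(a\sigma_1)))$ iterations. If $H$ has rank $l$, Theorem 2 gives

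$$
O\Big(\sqrt\kappa\ln\Big(2+\frac{\mu R_z^2}\epsilon\Big)+l\ln\Big(2+\frac{\sigma_1R_w}{\sqrt{\mu\epsilon}}\Big)\Big)
$$

iterations. This linear convergence needs neither an error bound nor a Slater point.

The gradient counts have the orders that are optimal for unconstrained problems of large dimension [7, Sec. 2.1]. The next theorem addresses the term that depends on $H$.

**Theorem 3.** Fix $H$, $\mu\ge0$ and $R_z,R_w,\epsilon>0$, and let $a=R_w\min\{R_z,\sqrt{\epsilon/\mu}\}/\epsilon$. Consider a deterministic method that knows all data except $\mathbb D$ and $\mathbb K$, makes at most $k$ projections onto $\mathbb D$, $\mathbb K$ or $\mathbb K^\circ$, and returns $\bar z$. If $6(k+1)\le r(a)$, then there is an instance satisfying Assumption 1, with $f=\frac\mu2\|\cdot\|^2$, $z^0=0$ and $w^0=0$, on which

$$
\bar z\notin\mathbb D\qquad\text{or}\qquad d_{\mathbb K}(H\bar z-g)\ge\frac{9\epsilon^2}{2R_w^2}.
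$$

The proof is in Appendix E.

By item 4 of Lemma 1, the term $M(a)$ is therefore optimal for every $H$ up to a factor $O(1+\ln_+(a\sigma_1))$ and an additive constant. No logarithm is lost if $\sigma_i$ is comparable to $\sigma i^{-\gamma}$ up to the rank of $H$ and that rank is at least $(a\sigma)^{1/(1+\gamma)}$. In particular, the violation exponent in Remark 2 cannot be improved uniformly in the dimension.

## 4 Applications to constrained optimal control

In this section and Appendix F, $x_t$ and $u_t$ denote states and inputs. Sample the system $\dot x=A_cx+B_cu+h_c$, which has $n_x$ states, on $[0,t_f]$ with a zero-order hold and period $\Delta=t_f/\tau$. This gives $x_{t+1}=Ax_t+Bu_t+h$, with $A=e^{A_c\Delta}$ and $B=\int_0^\Delta e^{A_c\theta}d\theta\,B_c$. For a given $x_0$, consider the tracking problem

$$
\begin{aligned}
\text{minimize}\quad&\frac\Delta2\sum_{t=0}^{\tau-1}\big(\|Q^{1/2}(x_{t+1}-\hat x_{t+1})\|^2+\|R^{1/2}(u_t-\hat u_t)\|^2\big)\\
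\text{subject to}\quad&u_{t-1}\in\mathbb U,\quad C_tx_t-b_t\in\mathbb K_t,\quad 1\le t\le\tau .
\end{aligned}
$$

Here $Q\succeq0$, $R\succ0$, the set $\mathbb U$ is closed and convex, and each $\mathbb K_t$ is a closed convex cone.

Let $z=\sqrt\Delta\,(u_0,\dots,u_{\tau-1})$. The dynamics express $\sqrt\Delta\,(x_1,\dots,x_\tau)$ as $Gz$ plus a constant. Eliminating the states gives (1) with $H=\operatorname{diag}(C_1,\dots,C_\tau)G$, and both projections split over time.

**Proposition 2.** For all $\tau$ and $i$, we have $\sigma_i(G)\le c_0/i$, where $c_0=\frac32n_xt_f\|B_c\|e^{2\|A_c\|t_f}$.

The proof is in Appendix F.

We may therefore take $\mu$ to be the least eigenvalue of $R$ and $\lambda=\|R\|+c_0^2\|Q\|$. If a saddle point exists, Remark 2 applies with $\gamma=1$ and $\sigma=c_0\max_t\|C_t\|$. The gap is $O(1/k^4)$ and the violation is $O(1/k^8)$. As with the $O(1/k^2)$ bound of PIPG, the constants depend on the mesh only through $R_z$, $R_w$ and $\max_t\|C_t\|$.

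If only the terminal state is constrained, then $H$ has rank at most $n_x$, and $O((\sqrt\kappa+n_x)\ln(1/\epsilon))$ iterations suffice.

The input-rate constraints considered in [1] are also covered by Theorem 2. Their difference matrix has no mesh-independent decay, so we claim no improved exponent when they are present.

## 5 Conclusions

Problem (1) can be solved with as few gradients, in order, as unconstrained minimization. The same method uses a number of projections that exceeds this only by an additive term determined by the spectrum of $H$. Three questions remain: whether the logarithmic gap between $r(a)$ and $M(a)$ can be closed in Theorem 2, whether $R_z$ and $R_w$ can be removed from the input, and whether updates as cheap as those of PIPG can achieve the same counts.

## Appendix A. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** The first claim follows from the saddle inequalities and the choice $w=w^\star$.

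Let $y=\pi_{\mathbb K^\circ}[H\bar z-g]$. Moreau's decomposition gives $\langle H\bar z-g,y\rangle=\|y\|^2=2d_{\mathbb K}(H\bar z-g)$. If $y\ne0$, take $w=w^\star+R_wy/\|y\|\in\mathbb K^\circ$. Then

$$
\epsilon\ge L(\bar z,w^\star)-L(z^\star,\bar w)+R_w\|y\|\ge R_w\|y\|. \qquad∎
$$

**Lemma 1.** The indices with $a\sigma_i\ge i$ form an initial segment. Monotonicity and item 4 follow at once.

For item 1, put $l=r(a)+1$. Then $2a\sigma_{2l}\le2a\sigma_l<2l$, so $r(2a)+1\le2l$. When $a$ doubles, each existing term of $M$ grows by $\ln2$. At most $l$ new terms appear, each at most $1+\ln2$. Since $r(a)\le M(a)$, we get $M(2a)\le4M(a)+2$.

For item 2, put $X=(a\sigma)^{1/(1+\gamma)}$. Then $a\sigma_i/i\le(X/i)^{1+\gamma}$, so

$$
M(a)\le\int_0^X\big(1+(1+\gamma)\ln(X/x)\big)\,dx=(2+\gamma)X.
$$

For item 3, bound each of the first $l$ terms by $1+\ln_+(a\sigma_1)$. Bound the rest by the same integral with $\gamma=0$ and $X=a\sigma_{l+1}$. ∎

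## Appendix B. Proof of Lemma 2

We use two known results.

- *Prékopa's theorem* [20]: marginals of log-concave functions are log-concave.
- *Gaussian concentration* [21, Ch. 5]: suppose that a probability measure $\nu$ has density $\exp(-\frac12\|u\|^2-\Psi(u))$ with $\Psi$ convex, and has mean $\bar u$. Then $\nu(\langle v,u-\bar u\rangle\ge\delta)\le e^{-\delta^2/2}$ for every unit vector $v$ and $\delta\ge0$.

Write $u^\star=(z^\star,p^\star,w^\star)$. For $z\in\mathbb D$ and $w\in\mathbb K^\circ$, the optimality conditions give $\langle p^\star+H^\top w^\star,z-z^\star\rangle\ge0$ and $\langle Hz^\star-g,w^\star-w\rangle\ge0$. Their sum is

$$
\langle p^\star,z-z^\star\rangle+\langle Hz-g,w^\star\rangle-\langle Hz^\star-g,w\rangle\ge0. \tag{8}
$$

By (4) and (8), all cuts of the block satisfy

$$
\psi_j(u^\star)\ge\chi\langle q-p^\star,x-z^\star\rangle\ge-B \tag{9}
$$

for some $B\ge0$ that does not depend on $j$.

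**Step 1: normalization.** Drop the index $s$. Divide $z$ and $x$ by $\sqrt{\alpha\eta}$, multiply $p$ and $q$ by $\sqrt{\alpha/\eta}$, and divide $w$ by $\sqrt{\beta\eta}$. Replace $H,g,\ell_j,\chi$ by $\sqrt{\alpha\beta}H$, $\sqrt{\beta/\eta}\,g$, $\ell_j/\eta$, $\eta\chi$.

The values of $\psi_j$ are unchanged, (4) holds with $\alpha=\beta=1$, and $\chi\le1/48$. The norm $\|\cdot\|_s$ becomes Euclidean, and (7) becomes $\Sigma=\operatorname{diag}(\phi(H^\top H),I,\phi(HH^\top))$.

**Step 2: one cut.** Put

$$
\begin{gathered}
d_z=z_j-z_j^+,\qquad d_w=w_j-w_j^+,\qquad d_x=z_1-x=q-p_1,\\
\delta_z=z_j-z_1,\qquad\delta_p=p_j-p_1 .
\end{gathered}
$$

Define $\delta,D\ge0$ by $\delta^2=\|\delta_z\|^2+\|\delta_p\|^2$ and $D^2=\frac12\|d_x\|^2+\|d_z\|^2+\|d_w\|^2$.

When we evaluate (4) at $c_j$, the terms containing $H$ and $g$ cancel. This leaves

$$
\ell_j(c_j)=\langle\delta_p-d_x,\delta_z+d_x\rangle-\|d_z\|^2-\|d_w\|^2\le\tfrac12\delta^2-D^2,
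$$

where we used $\langle d_x,\delta_p-\delta_z\rangle\le\frac12\|d_x\|^2+\frac12\|\delta_p-\delta_z\|^2$. The gradient of (4) is

$$
\nabla\ell_j=(\delta_p,\delta_z,0)+(-d_x-d_z,\ d_x-d_z,\ -d_w)+(H^\top d_w,\ 0,\ -Hd_z).
$$

In the norm $\|v\|_\Sigma=\langle v,\Sigma v\rangle^{1/2}$, the three summands are at most $\delta$, $2D$ and $D$. The first two bounds use $\Sigma\preceq I$, and the third uses $x\phi(x)\le1$. Hence

$$
\|\nabla\ell_j\|_\Sigma^2\le(\delta+3D)^2\le11(\tfrac12\delta^2+D^2).
$$

Since $\chi/2\le1/11$, it follows that

$$
\psi_j(c_j)+\tfrac12\|\nabla\psi_j\|_\Sigma^2\le\chi\delta^2\le\tfrac1{48}\|c_j-c_1\|^2. \tag{10}
$$

**Step 3: estimates while the block is running.** Let $F_j(\theta)=\nu(h_j>\theta)$. Each $h_j$ is concave, so $F_j$ is log-concave by Prékopa's theorem. The definition of a center gives $F_j(0)\le\frac23F_{j-1}(0)$.

Suppose that the block reaches iteration $j+1$, where $j\ge0$. Then $F_j(1)>e^{-3}F_j(0)$, because either the test failed or $j=0$ and $F_0\equiv1$. In particular $F_j(0)>0$, so the conditioning in Algorithm 1 is well defined. Set $\Lambda_j=-\ln F_j(0)$, and note that $\Lambda_j\ge j\ln\frac32$.

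Log-concavity gives $F_j(\theta)\le\min\{1,e^{-\Lambda_j-3\theta}\}$ for $\theta\le0$. Splitting the following integral at $-\Lambda_j/3$ yields

$$
\int e^{\min\{0,h_j\}}d\nu=\int_{-\infty}^0e^\theta F_j(\theta)\,d\theta\le\tfrac32e^{-\Lambda_j/3}. \tag{11}
$$

For $i\le j+1$, every closed half-space containing $c_i$ has $\nu$-mass at least $e^{-\Lambda_j}/3$. Concentration therefore gives $\|c_i-\bar u\|^2\le2\Lambda_j+2\ln3$. Likewise $\|c_1-\bar u\|^2\le2\ln3$. Hence $\|c_i-c_1\|^2\le4\Lambda_j+9$. By (10) and the Gaussian moment formula,

$$
\mathbb E_{P^u}\,e^{\psi_i(c_i)-\psi_i}\le\exp\Big(-\psi_i(u)+\frac{4\Lambda_j+9}{48}\Big),\qquad i\le j+1. \tag{12}
$$

**Step 4: termination.** Let $h=\min\{0,h_j\}$, so that $e^{-h}\le1+\sum_{i\le j}e^{\psi_i(c_i)-\psi_i}$. Jensen's inequality, (9) and (12) give

$$
\mathbb E_{P^{u^\star}}[-h]\le\ln(j+1)+B+\frac{4\Lambda_j+9}{48}.
$$

The relative entropy of $P^{u^\star}$ with respect to the probability measure proportional to $e^h\nu$ is nonnegative. Thus, using (11),

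$$
0\le\mathrm{KL}(P^{u^\star}\|\nu)+\mathbb E_{P^{u^\star}}[-h]+\ln\int e^hd\nu\le\mathrm{KL}(P^{u^\star}\|\nu)+\ln(j+1)+B+1-\frac{\Lambda_j}4 .
$$

Since $\Lambda_j\ge j\ln\frac32$, this fails for large $j$. The block therefore stops at some iteration $J$.

**Step 5: the entropy inequality.** Put $\Lambda=\Lambda_{J-1}$. The stopping test and log-concavity give $F_J(\theta)\le F_J(0)e^{-2\theta}$ for $\theta\ge1$. Also $F_J\le F_{J-1}$ and $F_J(0)\le\frac23e^{-\Lambda}$. Together with (11),

$$
\int e^{h_J}d\nu=\int_{\mathbb R}e^\theta F_J(\theta)\,d\theta\le\tfrac32e^{-\Lambda/3}+\tfrac23(e-1+e^{-1})e^{-\Lambda}\le3e^{-\Lambda/3}.
$$

Jensen's inequality and (12) give $\mathbb E_{P^u}[-h_J]\le\ln J-\min_j\psi_j(u)+(4\Lambda+9)/48$. Consequently,

$$
\begin{aligned}
\mathrm{KL}(P^u\|\nu^+)-\mathrm{KL}(P^u\|\nu)&=\mathbb E_{P^u}[-h_J]+\ln\int e^{h_J}d\nu\\
&\le-\min_j\psi_j(u)+\ln J-\frac\Lambda4+1.3 .
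\end{aligned}
$$

The bounds $\Lambda/4\ge(J-1)/10$ and $\ln J\le J/20+2$ finish the proof. ∎

## Appendix C. Proof of Lemma 3

We first collect properties of the schedule (5). From one stage to the next, $\eta_s$ halves, $\rho_s^2$ is multiplied by a factor in $[\frac12,1]$, and $a_s^2$ by a factor in $[2,4]$. Each of the three quantities in the definition of $T_s$ is nondecreasing and at most doubles; for the first, this is Lemma 1. Therefore

$$
T_s\le T_{s+1}\le2T_s,\qquad\mathcal T\le2(\bar T+2\bar T)=6\bar T\le6T_S. \tag{13}
$$

Both $N_s$ and $T_s$ are powers of two, so $T_s/N_s$ is an integer.

We have $\sqrt{\alpha_s\beta_s}=a_s/T_s$. If $i>r(a_s)$, then $a_s\sigma_i<r(a_s)+1\le T_s$. Hence $P_s^u$ is a product of Gaussians on $\Theta_s$ and $\Theta_s^\perp$, and the second factor has unit covariance in the norm $\|\cdot\|_s$.

Let $\nu_s$ be the measure after step 2 of stage $s$, and let $\nu_s'$ be the measure at the end of that stage.

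**The first stage.** The formula for the relative entropy of two Gaussians gives

$$
\mathrm{KL}(P_1^u\|\nu_1)\le\tfrac12\|u-\hat u_1\|_1^2+2\sum_i\ln_+\frac{a_1\sigma_i}{T_1}\le\tfrac12\|u-\hat u_1\|_1^2+2\mathcal T. \tag{14}
$$

Here $\|\cdot\|_1$ is the norm of stage 1. The sum is at most $M(a_1)\le\bar T\le\mathcal T$, because only indices $i\le r(a_1)<T_1$ contribute.

**A change of stage.** Let $s\ge2$ and $d=\dim\Theta_s\le2T_s$. Let $P$ and $P'$ be the marginals of $P_s^u$ and $P_{s-1}^u$ on $\Theta_s$.

The measure $\nu_s$ is also a product. Its factor on $\Theta_s$ is $\varphi$ times a Gaussian weight bounded by one, so the normalizing integral of that factor is at most one. The covariance of $P$ is at most the identity in the norm $\|\cdot\|_s$. Therefore

$$
\mathrm{KL}(P_s^u\|\nu_s)\le\mathrm{KL}(P\|\varphi)+\tfrac12\|u-\hat u_s\|_s^2+\tfrac d2 .
$$

Along the $i$-th right and left singular vectors, the variances in (7) are $\rho_s^2v_{s,i}$ and $R_w^2v_{s,i}$, where

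$$
v_{s,i}=\min\Big\{\frac1{T_s},\frac{T_s}{a_s^2\sigma_i^2}\Big\}.
$$

From stage $s-1$ to stage $s$, each variance is multiplied by a factor in $[\frac18,1]$. Thus $P'$ is the convolution of $P$ with a centered Gaussian, and its differential entropy exceeds that of $P$ by at most $\frac d2\ln8$.

By Prékopa's theorem, $-\ln\varphi$ is convex. Jensen's inequality then gives $\mathbb E_P[-\ln\varphi]\le\mathbb E_{P'}[-\ln\varphi]$. Hence

$$
\mathrm{KL}(P\|\varphi)\le\mathrm{KL}(P'\|\varphi)+\tfrac d2\ln8\le\mathrm{KL}(P_{s-1}^u\|\nu_{s-1}')+\tfrac d2\ln8 .
$$

Since $\frac d2(1+\ln8)\le4T_s$, we obtain

$$
\mathrm{KL}(P_s^u\|\nu_s)\le\mathrm{KL}(P_{s-1}^u\|\nu_{s-1}')+\tfrac12\|u-\hat u_s\|_s^2+4T_s. \tag{15}
$$

**Summation.** Each $\nu_s$ has the form required in Lemma 2, and multiplication by $e^{h_J}$ preserves that form. By induction, (14), (15) and Lemma 2 keep all relative entropies finite. Hence Lemma 2 applies to every block.

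Add its inequality over the $\mathcal T$ blocks to (14) and (15), and discard the final relative entropy. The constant terms total at most $4\mathcal T+2\mathcal T+4\mathcal T$. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Step 1: acceleration within a stage.** Fix $s$ and let $A_t=t(t+1)/2$. We have $\bar x_t-y_t=t(x_t-x_{t-1})/A_t$ and $t^2\le2A_t$. Smoothness and convexity at $y_t$ give, for every $z$,

$$
A_tf(\bar x_t)\le A_{t-1}f(\bar x_{t-1})+tf(z)+t\langle\nabla f(y_t),x_t-z\rangle+\lambda\|x_t-x_{t-1}\|^2 .
$$

The pair $(x,q)$ of each block run at step $t$ satisfies $q=\Phi(x)$, and so

$$
t\langle q,x-z\rangle=t\langle\nabla f(y_t),x-z\rangle+\lambda\big(\|x-x_{t-1}\|^2+\|x-z\|^2-\|x_{t-1}-z\|^2\big).
$$

The right side is convex in $x$. Its mean over these blocks is therefore at least its value at $x_t$. Combine this with the previous inequality and sum over $t$. The weights $\chi_b$ of the stage are proportional to $t$, and their sum is $W_s:=T_s/(96\eta_s)$. We get

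$$
\frac1{W_s}\sum_{b\text{ in stage }s}\chi_b\langle q_b,x_b-z\rangle\ge f(\tilde x_s)-f(z)-\frac{2\lambda}{N_s^2}\|z-\hat z_s\|^2, \tag{16}
$$

where $(x_b,q_b)$ is the pair of block $b$. The $\chi_b$-weighted mean of the points $x_b$ in the stage is $\tilde x_s$.

**Step 2: a lower bound on the weighted cuts.** For any admissible weights $\omega$, let $(\bar z_s,\bar w_s)$ be the mean of the pairs $(z^+_{b,j},w^+_{b,j})$ of stage $s$ with weights $\chi_b\omega_{b,j}$. Define

$$
\Gamma_s(u)=f(\tilde x_s)+\langle p,\bar z_s-\tilde x_s\rangle+\langle H\bar z_s-g,w\rangle-L(z,\bar w_s),
$$

$$
U(u)=\sum_s\Big(\frac{T_s}{\rho_s^2}\|z-\hat z_s\|^2+\frac{W_s}{32\lambda}\|p-\hat p_s\|^2+\frac{T_s}{2R_w^2}\|w-w^0\|^2\Big).
$$

The corresponding three coefficients of $V$ are $T_s/(2\rho_s^2)$, $\rho_s^2/(2T_s\eta_s^2)$ and $T_s/(2R_w^2)$. From $T_s^2\ge N_s^2\ge C\lambda\rho_s^2/\eta_s$ we obtain

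$$
\frac{2\lambda W_s}{N_s^2}\le\frac{T_s}{2\rho_s^2},\qquad\frac{\rho_s^2}{2T_s\eta_s^2}\le\frac{W_s}{32\lambda}.
$$

Drop the last two terms of (4) and apply (16). For $z\in\mathbb D$, $w\in\mathbb K^\circ$ and any $p$, this gives

$$
\sum_sW_s\Gamma_s(u)-U(u)\le\sum_{b,j}\omega_{b,j}\psi_{b,j}(u)-V(u). \tag{17}
$$

**Step 3: the number of iterations.** Let $E_s=B_f(\tilde x_s,z^\star)$. By (8), $\Gamma_s(u^\star)\ge E_s$ for every $\omega$. In each block, put all weight on a cut that minimizes $\psi_{b,j}(u^\star)$. Then (17) and Lemma 3 give

$$
\sum_{s=1}^SW_sE_s+\frac k{20}\le U(u^\star)+10\mathcal T. \tag{18}
$$

We bound the terms of $U(u^\star)$ for each $s$.

- If $\rho_s=R_z$, then $\hat z_s=z^0$ and the $z$-term is at most $T_s$.
- Otherwise $T_s/\rho_s^2=\mu W_s/32$, and strong convexity bounds the $z$-term by $W_sE_{s-1}/16$.
- By (3), the $p$-term is at most $W_sE_{s-1}/16$.
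- The $w$-term is at most $T_s/2$.

Moreover, $W_{s+1}\le4W_s$ by (13). We also have $W_1E_0\le T_1$, since $E_0\le\lambda R_z^2/2\le\eta_1$. Hence

$$
U(u^\star)\le\tfrac12\sum_{s=1}^SW_sE_s+2\mathcal T.
$$

Substituting into (18) gives $\frac12\sum_sW_sE_s+k/20\le12\mathcal T$. Therefore

$$
k\le240\,\mathcal T,\qquad U(u^\star)\le14\,\mathcal T. \tag{19}
$$

**Step 4: accuracy.** Now let $\omega$ minimize (6). The expression in braces is linear in $\omega$, which ranges over a compact convex set, and is concave in $u$. By the minimax theorem and Lemma 3, the optimal value is at most $10\mathcal T$.

Put $W=\sum_sW_s$ and choose $p=\nabla f(\bar z)$. Convexity gives $f(\tilde x_s)-\langle p,\tilde x_s\rangle\ge f(\bar z)-\langle p,\bar z\rangle$. Since $(\bar z,\bar w)=\sum_sW_s(\bar z_s,\bar w_s)/W$, inequality (17) implies

$$
W\big(L(\bar z,w)-L(z,\bar w)\big)\le U(z,\nabla f(\bar z),w)+10\mathcal T .
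$$

Let $\epsilon'=\mathcal T/W$. By (13), $\epsilon'\le6T_S/W_S=576\eta_S\le\epsilon/56$.

Let $\mathcal G=L(\bar z,w^\star)-L(z^\star,\bar w)$. By (8), $B_f(\bar z,z^\star)\le\mathcal G$, so (3) gives $\|p-p^\star\|^2\le2\lambda\mathcal G$. We also have $\sum_sT_s/\rho_s^2\le\mathcal T/R_z^2+\mu W/32$.

Split each square in $U$ at $u^\star$ using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$, and apply (19). The result is

$$
L(\bar z,w)-L(z,\bar w)\le38\epsilon'+\frac{\mathcal G}8+\epsilon'\frac{\|w-w^\star\|^2}{R_w^2}+\Big(\frac{2\epsilon'}{R_z^2}+\frac\mu{16}\Big)\|z-z^\star\|^2. \tag{20}
$$

At $(z^\star,w^\star)$ this gives $\mathcal G\le44\epsilon'$, and hence $38\epsilon'+\mathcal G/8\le44\epsilon'$. For $\mu=0$, the inequality of Theorem 1 follows, because $47\epsilon'\le\epsilon$.

Suppose that $\mu>0$ and $\epsilon\le\mu R_z^2$. The last coefficient in (20) is then at most $\mu/28+\mu/16\le\mu/10$. Let $z'$ minimize $L(\cdot,\bar w)$ over $\mathbb D$. Strong convexity, the saddle inequalities and (20) give

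$$
\frac\mu2\|z'-z^\star\|^2\le L(z^\star,\bar w)-L(z',\bar w)\le L(\bar z,w^\star)-L(z',\bar w)\le44\epsilon'+\frac\mu{10}\|z'-z^\star\|^2 .
$$

Thus $\frac\mu{10}\|z'-z^\star\|^2\le11\epsilon'$. Applying (20) at $z'$, we find for all $z\in\mathbb D$ and $w\in\mathbb K^\circ$ that

$$
L(\bar z,w)-L(z,\bar w)\le L(\bar z,w)-L(z',\bar w)\le\epsilon'\Big(55+\frac{\|w-w^\star\|^2}{R_w^2}\Big).
$$

This proves the inequality of Theorem 2.

**Step 5: oracle counts.** The method evaluates $\sum_s(N_s+1)$ gradients. Here $S=O(\ln(2+\lambda R_z^2/\epsilon))$ and

$$
N_s=O\big(1+\min\{\sqrt{\lambda R_z^2/\eta_s},\sqrt\kappa\}\big).
$$

For $\mu=0$, a geometric sum gives $O(1+\sqrt{\lambda R_z^2/\epsilon})$.

For $\mu>0$, the stages with $\eta_s\ge\mu R_z^2$ contribute $O(S+\sqrt\kappa)$, again by a geometric sum. There are $O(\ln(2+\mu R_z^2/\epsilon))$ other stages, and each contributes $O(\sqrt\kappa)$. Also $S=O(\ln\kappa+\ln(2+\mu R_z^2/\epsilon))$. In both cases the gradient count is $O(N)$.

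Since $a_s\le2^{-(S-s)/2}a_S$, an index $i\le r(a_S)$ is counted by $r(a_s)$ for at most $1+2\log_2(a_S\sigma_i/i)$ values of $s$. Hence $\sum_sr(a_s)\le3M(a_S)$, and $\bar T=O(N+M(a_S))$.

Finally, $a_S\le2^{15}a$, where $a$ is the argument of $M$ in the relevant theorem. Lemma 1 gives $M(a_S)=O(1+M(a))$. By (13) and (19), $k=O(N+M(a))$. ∎

## Appendix E. Proof of Theorem 3

We use the classical resisting-oracle argument, with a chain split between two oracles as in [22]. We place the chain in a subspace on which $H$ is a multiple of an isometry.

**The subspace.** Let $l=k+1$ and $\sigma=\sigma_{3l}$. Since $6l\le r(a)$, we have $\sigma\ge\sigma_{6l}\ge6l/a$. For each $i\le3l$ we have $\sigma_i\ge\sigma\ge\sigma_{3l+i}$. The span of the right singular vectors $i$ and $3l+i$ therefore contains a unit vector whose image has norm $\sigma$. These $3l$ vectors are orthonormal and their images are orthogonal. On their span $\mathbb V$ we have $\langle Hv,Hv'\rangle=\sigma^2\langle v,v'\rangle$.

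**The instance.** For orthonormal vectors $e_1,\dots,e_{2l}\in\mathbb V$, set

$$
\begin{gathered}
\xi=\min\Big\{\frac{R_z}{\sqrt{2l}},\frac{\sigma R_w}{\mu(2l)^{3/2}}\Big\},\qquad g=\xi He_1,\\
\mathbb D=\operatorname{span}\{e_{2i-1}+e_{2i}:1\le i\le l\},\\
\mathbb K=H\operatorname{span}\big(\{e_{2i}+e_{2i+1}:1\le i<l\}\cup\{e_{2l}\}\big).
\end{gathered}
$$

Define

$$
z^\star=\xi\sum_{i=1}^{2l}e_i,\qquad w^\star=\frac{2\mu\xi}{\sigma^2}H\sum_{i=1}^l\big((l-i)e_{2i}-(l-i+1)e_{2i-1}\big).
$$

Then $z^\star\in\mathbb D$ and $Hz^\star-g\in\mathbb K$. Testing against the spanning vectors shows that $w^\star\perp\mathbb K$ and $\mu z^\star+H^\top w^\star\perp\mathbb D$. Thus $(z^\star,w^\star)$ is a saddle point. Moreover, $\|z^\star\|\le R_z$ and $\|w^\star\|\le\mu\xi(2l)^{3/2}/\sigma\le R_w$.

**The oracle.** Fix $e_1$ in advance. Record a query $z$ to $\mathbb D$ as $z$, and a query $w$ to $\mathbb K$ or $\mathbb K^\circ$ as $H^\top w$. After query $j$, choose a unit vector $e_{j+1}\in\mathbb V$ orthogonal to the earlier $e_i$ and to all recorded vectors. When the method stops, record $\bar z$ and choose the remaining $e_i$ in the same way. Each choice involves at most $2l-1+k+1<3l$ linear conditions, so it is possible.

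The spanning vectors of each of $\mathbb D$ and $\mathbb K$ are orthogonal. Query $j$ is orthogonal to those that involve only indices larger than $j$. Its projection therefore depends only on $e_1,\dots,e_{j+1}$, so it can be returned at that time and agrees with the final instance.

**The violation.** Suppose that $\bar z\in\mathbb D$. By construction $\bar z\perp e_{2l}$, and hence also $\bar z\perp e_{2l-1}$. Let $v=\sum_{i=1}^{2l-1}(-1)^ie_i$. Then $Hv\perp\mathbb K$ and $\langle\bar z-\xi e_1,v\rangle=\xi$. The distance from $H\bar z-g$ to $\mathbb K$ is therefore at least

$$
\frac{\sigma\xi}{\sqrt{2l}}\ge\min\Big\{\frac{3R_z}a,\frac{9R_w}{\mu a^2}\Big\}\ge\frac{3\epsilon}{R_w}. \qquad∎
$$

## Appendix F. Proof of Proposition 2

The block of $G$ that maps $u_i$ to $x_t$ is $A^{t-1-i}B$ for $i<t$, and zero otherwise. Let $E$ be the $\tau\times\tau$ lower triangular matrix of ones. Then

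$$
G=\operatorname{diag}(A^{t-1})_{t=1}^{\tau}\,(E\otimes I_{n_x})\,\operatorname{diag}(A^{-i}B)_{i=0}^{\tau-1}.
$$

The outer factors have norms at most $e^{\|A_c\|t_f}$ and $\Delta e^{\|A_c\|t_f}\|B_c\|$.

The inverse of $E$ is the first-difference matrix, whose singular values are $2\sin\frac{(2i-1)\pi}{4\tau+2}$ for $i=1,\dots,\tau$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$,

$$
\sigma_i(E)\le\frac{2\tau+1}{2(2i-1)}\le\frac{3\tau}{2i}.
$$

Consequently $\sigma_i(E\otimes I_{n_x})=\sigma_{\lceil i/n_x\rceil}(E)\le3\tau n_x/(2i)$. Multiplying the three bounds and using $\tau\Delta=t_f$ proves the claim. ∎
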